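# Sharp sample complexity of exact graph recovery in linear non-Gaussian acyclic models without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to recover every directed edge of a linear non-Gaussian acyclic model (LiNGAM) whose covariance matrix may be arbitrarily ill-conditioned. Each node is assigned a scale-free signal, which is positive in every LiNGAM. Suppose that there are $p$ nodes, the indegree is at most $d$, all signals are at least $\tau$, and the standardized errors have $q$-th moments at most $K$ for some $q>4$. Then
$$n\asymp \frac{d\log(ep/d)+\log(1/\delta)}{\tau^2}$$
observations suffice for error probability $\delta$. The estimator is an exhaustive search that knows neither $d$ nor $\tau$. A construction based on expander codes gives a matching lower bound for all $1\le d<p$ and $\delta\le1/8$, provided that $\tau$ is below an absolute constant and $K$ is above a constant depending on $q$.

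## Main Objectives and Outline

- Attain the rate $d\log(p/d)$ of Oh, Han and Park (2025) without eigenvalue bounds or sub-Gaussian tails.
- Prove that the indegree and the inverse squared signal multiply, including when the signal is fixed and the indegree grows.
- Give an optimal guarantee for each node that assumes no signal at the other nodes.

Sections 1 and 2 present the model and earlier work. Section 3 gives population results, Section 4 the algorithm, and Section 5 its guarantees. Proofs are in the appendices.

## 1. Introduction

### Linear SEMs

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$ with parent sets $\mathrm{Pa}(j)$ and maximum indegree $d_{in}$. We observe $n$ independent copies of $X$ from the linear structural equation model (SEM)
$$X_j=\sum_{k\in \mathrm{Pa}(j)}B_{jk}X_k+\epsilon_j ,\qquad j\in V.$$
Here $B_{jk}\ne0$ exactly when $k\in\mathrm{Pa}(j)$. The errors are independent and centered, with variances $\sigma_j^2\in(0,\infty)$. The model is a LiNGAM if no error is Gaussian. The goal is to recover $G$.

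Write $\xi_j=\epsilon_j/\sigma_j$. Our only tail condition is
$$\max_j\mathbb E|\xi_j|^q\le K\quad\text{for given } q>4,\ K<\infty. \tag{M}$$

### Definitions

- The *family* of node $j$ is $F_j=\mathrm{Pa}(j)\cup\{j\}$.
- $\mathbb R^S$ is the space of vectors supported in $S\subset V$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.
- With $\Sigma=\mathrm{Cov}(X)$, put $\langle u,v\rangle=u^\top\Sigma v$ and $\|u\|^2=\langle u,u\rangle$. Distances and angles refer to this inner product.
- $w_j$ is the $j$-th row of $I-B$ divided by $\sigma_j$. Thus $w_j^\top X=\xi_j$, the support of $w_j$ is $F_j$, and $w_1,\dots,w_p$ is an orthonormal basis.

## 2. Recent Works on LiNGAMs

### Identifiability and high-dimensional recovery

Shimizu et al. (2006) identified LiNGAMs through independent component analysis (ICA). For $n<p$, Wang and Drton (2020) use parental faithfulness, and Zhao et al. (2022) use incoherence. Jin (2026) finds the sharp dependence on edge strength and non-Gaussianity for two variables.

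Oh, Han and Park (2025) introduced OptLiNGAM. They obtained the rate $d_{in}\log(p/d_{in})$ for sub-Gaussian errors under regularity conditions, without faithfulness or a known indegree.

Their subsequent BlockExo algorithm (Oh, Han and Park, 2026) allows feedback and has the most explicit guarantee of this kind that we know. On DAGs it needs order $(d_{in}\log(ep/d_{in}))+\log(1/\delta)$ observations, multiplied by $\Delta^{-2}$, where $\Delta\le1$ bounds the margins of its covariance and dependence tests from below. It assumes sub-Gaussian tails and that all eigenvalues of $\Sigma$ lie in a fixed interval $[1/\Lambda,\Lambda]$.

### Two remaining gaps

First, eigenvalue bounds exclude long chains and large stars with unit weights. Misra et al. (2020) removed such conditions for undirected Gaussian models.

Second, eigenvalue bounds and a fixed margin force the indegree to be bounded (Section 3). Accordingly, the lower bound of Oh et al. (2026) uses weights of order $d_{in}^{-1/2}$, and their optimality statement at a fixed margin is for fixed indegree. This leaves open whether $d_{in}\log(p/d_{in})$ is a cost of the indegree or of the vanishing weights.

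## 3. New Properties of LiNGAMs

### The signal of a node

Let $\xi_j'$ be an independent copy of $\xi_j$. Define
$$\beta_j=\min_{|S|\le|F_j|,\ S\ne F_j}\mathrm{dist}(w_j,\mathbb R^S),\qquad 
\nu_j=\sup_{y\in\mathbb R}\Big|\mathrm{Cov}\Big(\tfrac12(\xi_j-\xi_j')^2,\ \mathbf 1\{\xi_j+\xi'_j\le y\}\Big)\Big| .$$
The *signal* of node $j$ is $\tau_j=\beta_j\nu_j$. None of these quantities changes when variables are rescaled.

The number $\beta_j^2$ is the smallest fraction of the variance of $\epsilon_j$ left unexplained by any other set of at most $|F_j|$ variables. Similar margins are standard in best subset selection. The index $\nu_j$ quantifies the characterization of the normal law by the independence of the sample mean and variance (Geary, 1936; Lukacs, 1942).

**Proposition 1.** In every linear SEM:

(i) $0<\beta_j\le1$ and $0\le\nu_j\le1$. Moreover, $\nu_j=0$ if and only if $\epsilon_j$ is Gaussian.

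(ii) $\beta_j\ge\min_{k\in F_j}|w_{jk}|\big/\big(\sum_i w_{ik}^2\big)^{1/2}$.

(iii) If the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$ and every edge weight has magnitude at least $b\in(0,1]$, then $\beta_j\ge b/\Lambda$ and $d_{in}\le\Lambda^2/b^2$.

Under the eigenvalue bounds, omitting a parent of weight $B_{jk}$ leaves a residual whose covariance with any ancestor is at most $\Lambda|B_{jk}|$ in magnitude. A covariance margin $\Delta\le 1$ therefore allows $b=\Delta/\Lambda$ in (iii). This gives $\beta_j\ge\Delta/\Lambda^2$ and $d_{in}\le\Lambda^4/\Delta^2$.

**Example.** Take unit error variances.

- If the weights have magnitudes in $[1/2,3/2]$ and the outdegree is at most $d_{out}$, then (ii) gives $\beta_j\ge(4+9d_{out})^{-1/2}$. This holds at every depth and indegree, even when variances grow exponentially.
- In the star $X_j=X_1+\epsilon_j$, $j\ge2$, direct calculation gives $\min_j\beta_j\ge1/\sqrt3$. The largest eigenvalue of $\Sigma$ is at least $p$.

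### Recognizing an error term without an ordering

For an independent copy $X'$ of $X$, put $D=(X-X')/\sqrt2$ and $M=X+X'$. For $a\in\mathbb R^p$ and $y\in\mathbb R$, define the symmetric bilinear form
$$\Psi_{a,y}(u,v)=\mathrm{Cov}\big((u^\top D)(v^\top D),\ \mathbf 1\{a^\top M\le y\}\big).$$

**Proposition 2.**

(i) $|\Psi_{a,y}(u,u)|\le\|u\|^2$, and $\Psi_{a,y}(w_i,w_l)=0$ whenever $i\ne l$.

(ii) $\Psi_{w_j,y}(u,u)=\lambda_j(y)\langle u,w_j\rangle^2$ for all $u$, where $\sup_y|\lambda_j(y)|=\nu_j$.

Diagonalization by symmetrization or reweighting is a known idea in ICA (Yeredor, 2000; Oja et al., 2006; Goyal et al., 2014). We need a converse to (ii) that uses only sparse vectors and loses no factor of dimension or conditioning.

**Theorem 3.** Let $s\ge d_{in}+1$, let $a$ be $s$-sparse with $\|a\|=1$, and let $|\lambda|>\kappa\ge0$. Suppose that, for some $y$,
$$|\Psi_{a,y}(u,u)-\lambda\langle u,a\rangle^2|\le\kappa\quad\text{for all $2s$-sparse $u$ with }\|u\|=1 .$$
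Then $\sin\angle(a,w_i)\le\kappa/(|\lambda|-\kappa)$ for some $i\in V$.

## 4. Proposed Algorithm

### Rank-one score

Split the sample into $\lfloor n/2\rfloor$ pairs, and let $\widehat P$ be the empirical law of the resulting copies of $(D,M)$. For a level $s\in\{1,\dots,p\}$, set
$$r_s=\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}{n}},\qquad \eta_s=C_0r_s,\qquad \pi_s=r_s^{q/(q-2)} .$$
The constant $C_0=C_0(q,K)$ is fixed in Appendix B. Call $s$ *admissible* if $\eta_s\le1/210$.

At level $s$, estimate the mean of a nonnegative variable $Q$ by the trimmed mean
$$\widehat E Q=\int_0^\infty\big(\widehat P(Q>x)-\pi_s\big)_+dx .$$
Suppressing $s$ in the notation, define
$$\|u\|_n^2=\widehat E(u^\top D)^2,\qquad \langle u,a\rangle_n=\tfrac14\big(\|u+a\|_n^2-\|u-a\|_n^2\big),$$
$$\widehat\Psi_{a,y}(u)=\widehat E\big[(u^\top D)^2\mathbf 1\{a^\top M\le y\}\big]-\|u\|_n^2\,\widehat P(a^\top M\le y).$$
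The function $\|\cdot\|_n$ is homogeneous, and we do not need it to be a norm. The score is
$$\widehat{\mathcal S}(a,y,\lambda)=\sup\big\{|\widehat\Psi_{a,y}(u)-\lambda\langle u,a\rangle_n^2| : u\text{ is $2s$-sparse},\ \|u\|_n=1\big\}.$$

### SwapLiNGAM Algorithm

**Input:** the sample, $\delta\in(0,1)$, and $(q,K)$.

**Step (1): Family estimation.** For each admissible $s$, start with an empty list $\mathcal F_s$ and the set
$$\mathcal T=\{(a,y,\lambda): a\text{ is $s$-sparse},\ \|a\|_n=1,\ 210\eta_s\le|\lambda|\le1,\ \widehat{\mathcal S}(a,y,\lambda)\le7\eta_s\}.$$
While $\mathcal T\neq\emptyset$, for at most $p$ rounds:

1. Choose $(a,y,\lambda)\in\mathcal T$ with $|\lambda|$ at least half its supremum over $\mathcal T$.
2. Add to $\mathcal F_s$ a smallest set $S$ such that $\|a-u\|_n\le16\eta_s/|\lambda|$ for some $u\in\mathbb R^S$.
3. Delete from $\mathcal T$ all $(a',y',\lambda')$ with $|\langle a',a\rangle_n|\ge1/2$.

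**Step (2): Level selection.** Let $\hat s$ be the largest admissible $s$ for which $\mathcal F_s$ contains a set of size $s$.

**Step (3): Orientation.** Start from $\mathcal R=\emptyset$. Find an unused $S\in\mathcal F_{\hat s}$ with exactly one element $j$ outside $\mathcal R$. Set $\widehat{\mathrm{Pa}}(j)=S\setminus\{j\}$ and add $j$ to $\mathcal R$. Repeat until $\mathcal R=V$.

**Return:** the graph $\widehat G$ with these parent sets, or the empty graph if a step cannot be completed.

Step (3) is the combinatorial form of the permutation step of Shimizu et al. (2006). All conditions above are semialgebraic in the data, so the choices can be made measurably. We make no claim of computational efficiency.

## 5. Theoretical Results

**Theorem 4 (Consistency of SwapLiNGAM).** Consider any linear SEM satisfying (M), with Gaussian errors allowed. With probability at least $1-\delta$, both of the following hold.

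(i) For every $s\ge d_{in}+1$ and every $j$ with $\tau_j>210\eta_s$, the list $\mathcal F_s$, which has at most $p$ members, contains $F_j$.

(ii) If $\min_j\tau_j>210\eta_{d_{in}+1}$, then $\widehat G=G$.

Let $\mathcal M(p,d,\tau)$ be the class of $p$-node LiNGAMs satisfying (M), $d_{in}\le d$ and $\min_j\tau_j\ge\tau$. Put $K_q=2^{q/2}\mathbb E|N(0,1)|^q$.

**Lemma 5 (Lower bounds for arbitrary estimators).** There are absolute constants $c,\tau_0,d_0>0$ such that the following hold for $K\ge K_q$.

(i) Let $1\le d<p$, $0<\tau\le\tau_0$ and $0<\delta\le1/8$. An estimator with error probability at most $\delta$ throughout $\mathcal M(p,d,\tau)$ needs
$$n\ge c\,\frac{d\log(ep/d)+\log(1/\delta)}{\tau^2}.$$
This remains true when the error laws are known and sub-Gaussian and a causal ordering is given.

(ii) Let $d_0\le d<p$, $0<\beta,\nu\le\tau_0$ and $n\le c\,d\log(ep/d)/(\beta\nu)^2$. Consider any procedure that outputs at most $p$ sets. There is a linear SEM satisfying (M) and $d_{in}\le d$, with a node $j$ having $\beta_j\ge\beta$ and $\nu_j\ge\nu$, for which the procedure misses $F_j$ with probability at least $1/2$. The other errors in this SEM are Gaussian.

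**Corollary 6 (Optimality of SwapLiNGAM).** Under the conditions of Lemma 5(i), the minimax sample complexity over $\mathcal M(p,d,\tau)$ is
$$n\asymp\frac{d\log(ep/d)+\log(1/\delta)}{\tau^2},$$
with constants depending only on $(q,K)$. SwapLiNGAM attains it without knowing $d$ or $\tau$.

*Proof.* The function $s\log(ep/s)$ increases on $[1,p]$, and its value at $d+1$ is at most $2d\log(ep/d)$. Combine Theorem 4(ii) with Lemma 5(i). ∎

If $\tau$ is known, one may take $\delta=\exp(-c'n\tau^2)$ for a small $c'=c'(q,K)$. Theorem 4 then gives $P(\widehat G\ne G)\le\exp(-c'n\tau^2)$ once $n\gtrsim d\log(ep/d)/\tau^2$. This is the counterpart of Theorem 5 of Oh et al. (2025).

By Lemma 5(ii), for $d\ge d_0$ and fixed $\delta<1/2$, the threshold in Theorem 4(i) at $s=d+1$ has the optimal order for every pair of sufficiently small values of $\beta_j$ and $\nu_j$.

### Comparison to Existing Algorithms

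Write $L=d\log(ep/d)+\log(1/\delta)$.

| Algorithm | Sample size | Tails | Other conditions |
|---|---|---|---|
| OptLiNGAM | $d\log(p/d)$ | Sub-Gaussian | Regularity conditions, absorbed in the constants |
| BlockExo, on DAGs | $L/\Delta^2$ | Sub-Gaussian | Eigenvalue bounds, test margins at least $\Delta$ |
| SwapLiNGAM | $L/\tau^2$ | $q>4$ moments | Signals at least $\tau$ |

By Proposition 1, our class contains the acyclic models with fixed eigenvalue bounds and margins whenever the $\nu_j$ are bounded below. This covers any fixed finite collection of non-Gaussian standardized error laws. Without that proviso the classes are not nested, since a test margin can tolerate a nearly Gaussian error, for instance at an isolated node.

## 6. Discussion

### Summary

- Exact recovery is governed by a scale-free signal and needs no control of the spectrum of $\Sigma$.
- The factor $d\log(ep/d)$ is necessary even at a fixed signal, and it multiplies $\tau^{-2}$.
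- The results are theoretical. We report no experiments and have not optimized the constants.

### Future works

- For the whole graph under separate constraints $\beta_j\ge\beta$ and $\nu_j\ge\nu$, our proofs give the sharp rate for fixed small $\nu$. The joint rate as $\nu\to0$ and $d\to\infty$ remains open, because Lemma 5(ii) concerns a single family.
- We do not know whether the rate is attainable in polynomial time.

## Reference

- Geary, R. C. (1936). The distribution of "Student's" ratio for non-normal samples. *Suppl. J. R. Stat. Soc.*, 3.
- Goyal, N., Vempala, S., & Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. *STOC*.
- Har-Peled, S., & Sharir, M. (2011). Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.*, 45.
- Jin, J. (2026). How many samples are needed to determine causal direction? Sharp minimax bounds for bivariate LiNGAM. arXiv:2608.15840.
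- Li, Y., Long, P. M., & Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 62.
- Lukacs, E. (1942). A characterization of the normal distribution. *Ann. Math. Stat.*, 13.
- Marcus, A., Spielman, D., & Srivastava, N. (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. Math.*, 182.
- Mendelson, S. (2021). Approximating $L_p$ unit balls via random sampling. *Adv. Math.*, 386.
- Misra, S., Vuffray, M., & Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.
- Oh, S., Han, S., & Park, G. (2025). Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, PMLR 258, 748–756.
- Oh, S., Han, S., & Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.
- Oja, H., Sirkiä, S., & Eriksson, J. (2006). Scatter matrices and independent component analysis. *Austrian J. Stat.*, 35.
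- Shimizu, S., Hoyer, P. O., Hyvärinen, A., & Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7.
- Sipser, M., & Spielman, D. (1996). Expander codes. *IEEE Trans. Inf. Theory*, 42.
- Tanner, R. M. (1981). A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory*, 27.
- Wang, Y. S., & Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107.
- Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Processing*, 80.
- Zhao, R., He, X., & Wang, J. (2022). Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. *JMLR*, 23.

## Appendix A - Proofs for Section 3

**Proof of Proposition 2.** For $Q\ge0$ and any event $A$,
$$|\mathrm{Cov}(Q,\mathbf 1_A)|=|\mathbb E\,Q(\mathbf 1_A-P(A))|\le\mathbb EQ.$$
This gives the bound in (i).

Let $i\ne l$. Swapping $\xi_i$ with $\xi_i'$ preserves the joint law. It fixes $M$ and $w_l^\top D$, and changes the sign of $w_i^\top D$. Hence $\Psi_{a,y}(w_i,w_l)=0$.

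For $i\ne j$, the variables $w_i^\top D$ and $w_j^\top M$ are independent, so $\Psi_{w_j,y}(w_i,w_i)=0$. Expanding $u$ in the basis $(w_i)$ proves (ii), with $\lambda_j(y)=\Psi_{w_j,y}(w_j,w_j)$. ∎

**Proof of Proposition 1.** (i) Each set $S$ in the definition of $\beta_j$ misses an element of $F_j$, so $\beta_j>0$. Taking $S=\emptyset$ gives $\beta_j\le1$, and Proposition 2 gives $\nu_j\le1$.

For a Gaussian error, $\xi_j-\xi_j'$ and $\xi_j+\xi_j'$ are independent, so $\nu_j=0$. Conversely, if $\nu_j=0$, then the signed measure
$$A\mapsto\mathbb E\big[\big(\tfrac12(\xi_j-\xi_j')^2-1\big)\mathbf 1\{\xi_j+\xi_j'\in A\}\big] \tag{1}$$
vanishes. Its Fourier transform is $\phi'^2-\phi\phi''-\phi^2$, where $\phi$ is the characteristic function of $\xi_j$. Thus $(\phi'/\phi)'=-1$ on the largest interval around $0$ where $\phi\ne0$. There $\phi(t)=e^{-t^2/2}$, and by continuity the interval is $\mathbb R$.

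(ii) If $k\in F_j\setminus S$ and $u\in\mathbb R^S$, then Cauchy–Schwarz gives
$$|w_{jk}|=|(w_j-u)_k|\le\sqrt{(\Sigma^{-1})_{kk}}\,\|w_j-u\|.$$
Now use $\Sigma^{-1}=\sum_iw_iw_i^\top$.

(iii) Since $\sigma_j^2\le\Sigma_{jj}\le\Lambda$, we have $|w_{jk}|\ge b/\sqrt\Lambda$ for $k\in F_j$. Also $(\Sigma^{-1})_{kk}\le\Lambda$, so (ii) gives $\beta_j\ge b/\Lambda$. Finally, $1=\|w_j\|^2\ge\Lambda^{-1}\sum_kw_{jk}^2\ge|F_j|b^2/\Lambda^2$. ∎

**Proof of Theorem 3.** Put $c_i=\langle a,w_i\rangle$ and $h_i=\Psi_{a,y}(w_i,w_i)$. Taking $u=a$ and using Proposition 2(i) gives $|\sum_ic_i^2h_i|\ge|\lambda|-\kappa$. Since $\sum_i c_i^2=1$, some $i$ has $|h_i|\ge|\lambda|-\kappa$.

Let $\rho=\sqrt{1-c_i^2}=\sin\angle(a,w_i)$. We may assume $\rho>0$. The unit vector $z=(w_i-c_ia)/\rho$ satisfies $\langle z,a\rangle=0$ and $\langle z,w_i\rangle=\rho$.

Every vector in the plane spanned by $a$ and $w_i$ is $2s$-sparse. The symmetric form $\Psi_{a,y}-\lambda\langle\cdot,a\rangle\langle\cdot,a\rangle$ therefore has operator norm at most $\kappa$ on this plane. Its value at $(z,w_i)$ is $h_i\rho$, so $|h_i|\rho\le\kappa$. ∎

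## Appendix B - Uniform Estimation

**Lemma B.** There is $C_0=C_0(q,K)$ such that, under (M), the following holds with probability at least $1-\delta$. For all admissible $s$, all $3s$-sparse $u,a$, and all $y$,
$$\big|\|u\|_n^2-\|u\|^2\big|\le\eta_s\|u\|^2,\qquad|\widehat\Psi_{a,y}(u)-\Psi_{a,y}(u,u)|\le\eta_s\|u\|^2 .$$

We integrate relative deviation bounds for tail probabilities, an approach to trimmed means used by Mendelson (2021). We use the following result of Li et al. (2001), in the form given by Har-Peled and Sharir (2011).

*Relative approximation theorem.* Let a class of sets have VC dimension at most $v\ge1$, and let $t,\kappa\in(0,1]$ and $\delta'\in(0,1)$. For an absolute constant $C$, a sample of size at least $C\kappa^{-2}t^{-1}(v\log(2/t)+\log(1/\delta'))$ satisfies
$$|\widehat P(A)-P(A)|\le\kappa\max\{P(A),t\}$$
for all sets $A$ in the class, with probability at least $1-\delta'$.

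**Proof of Lemma B.** Constants $C$ depend only on $(q,K)$.

*VC dimension.* Let $\mathcal A_s$ consist of the sets $\{(u^\top D)^2>x,\ a^\top M\le y\}$ with $3s$-sparse $u,a$ and real $x,y$. Put $m=\min(3s,p)$. Each set has the form $(H_1\cup H_2)\cap H_3$ for half-spaces involving at most $m$ coordinates of $D$ or of $M$. By Sauer's lemma, $\mathcal A_s$ has at most
$$\big[(ep/m)^m(eN/(m+1))^{m+1}\big]^3$$
traces on $N\ge m+1$ points. Comparison with $2^N$ bounds its VC dimension by $Cs\log(ep/s)$.

*Probabilities.* For each admissible $s$ and each integer $l\ge0$ with $2^{-l}\ge\pi_s/4$, apply the theorem with
$$t=2^{-l},\qquad\delta'=\delta2^{-s-l-1},\qquad\kappa=Cr_s\sqrt{(l+1)2^l}.$$
Since $r_s^2/\pi_s=r_s^{(q-4)/(q-2)}$, all these values of $\kappa$ are at most $1$ when $r_s$ is below a constant depending on $q$. Admissibility ensures this for large $C_0$.

The failure probabilities sum to at most $\delta$. Outside the failure event, rounding $t$ up to a power of two shows that, for $t\in[\pi_s/4,1]$ and $A\in\mathcal A_s$,
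$$P(A)\le t\ \Longrightarrow\ |\widehat P(A)-P(A)|\le\min\big\{2t,\ Cr_s\sqrt{t\log(2/t)}\big\}. \tag{2}$$

*Means.* By homogeneity take $\|u\|=1$. Then $u^\top D=\sum_i\langle u,w_i\rangle(\xi_i-\xi_i')/\sqrt2$. Rosenthal's inequality gives $\mathbb E|u^\top D|^q\le K'$ for some $K'=K'(q,K)$.

For $Q=(u^\top D)^2\mathbf 1\{a^\top M\le y\}$, it follows that $P(Q>x)\le t(x):=\min\{1,K'x^{-q/2}\}$. Define $T$ by $t(T)=\pi_s/4$. By (2), $\widehat P(Q>x)<\pi_s$ for $x\ge T$. Hence
$$|\widehat EQ-\mathbb EQ|\le\pi_sT+Cr_s\int_0^T\sqrt{t(x)\log(2/t(x))}\,dx+\int_T^\infty t(x)\,dx .$$
The first and last terms are at most $C\pi_s^{1-2/q}=Cr_s$. The middle integral is bounded because $q>4$. Thus $|\widehat EQ-\mathbb EQ|\le Cr_s$.

Taking $a=0$ and $y=0$ controls $\|u\|_n^2$. Taking $t=1$ in (2) controls $\widehat P(a^\top M\le y)$. Both claims follow for large $C_0$. ∎

## Appendix C - Proof of Theorem 4

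Work on the event of Lemma B. Fix an admissible $s\ge d_{in}+1$. The hypotheses of (i) and (ii) imply admissibility of the relevant level, because $\tau_j\le1$. Write $\eta=\eta_s$, $\eta'=\eta/(1-\eta)$ and $\bar u=u/\|u\|$.

**Accuracy of the score.** Let $u$ be $2s$-sparse and $a$ be $s$-sparse, with $\|u\|_n=\|a\|_n=1$. Then $\|u\|^2$ and $\|a\|^2$ are within $\eta'$ of $1$. Polarization gives $|\langle u,a\rangle_n-\langle u,a\rangle|\le\eta'$. Using also Proposition 2(i), we obtain
$$|\langle u,a\rangle_n-\langle\bar u,\bar a\rangle|\le2\eta',\qquad|\widehat\Psi_{a,y}(u)-\Psi_{a,y}(\bar u,\bar u)|\le2\eta'. \tag{3}$$
For $|\lambda|\le1$, the score $\widehat{\mathcal S}(a,y,\lambda)$ therefore differs by at most $6\eta'+4\eta'^2\le7\eta$ from
$$\mathcal S(a,y,\lambda)=\sup_{u\ne0\ 2s\text{-sparse}}|\Psi_{a,y}(\bar u,\bar u)-\lambda\langle\bar u,\bar a\rangle^2| .$$

**Each round treats one node.** A triple in $\mathcal T$ has $\mathcal S\le14\eta$. Since $\Psi_{a,y}=\Psi_{\bar a,y/\|a\|}$, Theorem 3 gives an index $i$ with
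$$\sin\angle(a,w_i)\le\frac{14\eta}{|\lambda|-14\eta}\le\frac{15\eta}{|\lambda|}\le\frac1{14}. \tag{4}$$
This index is unique by orthogonality. Call it the *type* of the triple.

Two triples of the same type have $|\langle\bar a,\bar a'\rangle|\ge1-2/14^2$. Two triples of different types have $|\langle\bar a,\bar a'\rangle|\le1/7$. By (3), each round deletes exactly the triples of the chosen type. Every type present in $\mathcal T$ is therefore chosen once.

**The recorded set.** Suppose that a triple of type $i$ is chosen and $S$ is recorded. By (4), the vector $u=\langle a,w_i\rangle w_i$ satisfies
$$\|a-u\|_n\le\sqrt{\frac{1+\eta}{1-\eta}}\,\frac{15\eta}{|\lambda|}\le\frac{16\eta}{|\lambda|}.$$
Minimality gives $|S|\le|F_i|$. Lemma B and the definition of $S$ then give $\mathrm{dist}(\bar a,\mathbb R^S)\le17\eta/|\lambda|$. Together with (4), this proves
$$|S|\le|F_i|,\qquad\mathrm{dist}(w_i,\mathbb R^S)\le32\eta/|\lambda| . \tag{5}$$

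**Proof of (i).** Let $\tau_j>210\eta$, so that $\nu_j>210\eta$. By Proposition 2(ii), the triples
$$\big(w_j/\|w_j\|_n,\ y/\|w_j\|_n,\ \lambda_j(y)\big)$$
have $\mathcal S=0$. They lie in $\mathcal T$ whenever $|\lambda_j(y)|\ge210\eta$, and they remain there until type $j$ is chosen.

The triple chosen in that round has $|\lambda|\ge\nu_j/2$. By (5), $\mathrm{dist}(w_j,\mathbb R^S)\le64\eta/\nu_j<\beta_j$ and $|S|\le|F_j|$. The definition of $\beta_j$ forces $S=F_j$.

**Proof of (ii).** The $p$ families are distinct by acyclicity. By (i), they form the list at level $d_{in}+1$, and one of them has size $d_{in}+1$. By (5), higher levels record no larger set. Hence $\hat s=d_{in}+1$.

In Step (3), suppose inductively that the used sets are $\{F_i:i\in\mathcal R\}$. Each unused $F_i$ contains $i\notin\mathcal R$. If it has exactly one element outside $\mathcal R$, that element is $i$, and its parents are assigned correctly. Such a set exists: take the first node outside $\mathcal R$ in a causal ordering. ∎

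## Appendix D - Proof of Lemma 5

We use two standard inequalities. Suppose that $\mathrm{KL}(P_z\|P_0)\le\kappa$ for all $z$ in a set of size $H$.

- *Bretagnolle–Huber.* Any test of $P_z$ against $P_0$ from $n$ observations has error probabilities summing to at least $e^{-n\kappa}/2$.
- *Fano.* If $z$ is uniform, a list of at most $\ell<H$ values computed from $n$ observations contains $z$ with probability at most $(n\kappa+\log2)/\log(H/\ell)$.

The usual construction gives one node $k$ parents with weights $\gamma/\sqrt k$. Its divergence is of order $\gamma^2$, but its signal is at most of order $\gamma/\sqrt k$, since a single parent can be dropped. We arrange large cancellations among the parents so that every competing set of the same size must alter a constant fraction of the coefficients.

### D.1 A design built from an expander code

The code below is of the type introduced by Tanner (1981) and Sipser and Spielman (1996).

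For each $k=200\cdot2^t$, $t\ge0$, the 2-lift construction of Marcus et al. (2015) gives a $100$-regular bipartite graph on $k$ vertices with second largest eigenvalue at most $2\sqrt{99}<20$. By the spectral bound on cuts, every vertex set $A$ has edge boundary
$$|\partial A|\ge80|A|(1-|A|/k). \tag{6}$$
Put $\chi_v=1$ on one side of the bipartition and $\chi_v=-1$ on the other.

Let $m\ge128$ be a power of two. On the edges at each vertex, place a Reed–Solomon code over $\mathbb F_m$ of length $100$ and dimension $60$. Distinct local words agree in at most $59$ positions. Let $\mathcal C$ be the set of edge labelings $z$ whose restriction $z_v$ to each vertex $v$ is a local word. There are $50k$ edges and $40k$ linear constraints, so $|\mathcal C|\ge m^{10k}$.

Let the $g_i$ be independent, centered and of unit variance. We use the following nodes:

- a *base node* $(e,x)$ for each edge $e$ and $x\in\mathbb F_m$, with $Z_{(e,x)}=k\,g_{(e,x)}$;
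- a *word node* $(v,\omega)$ for each vertex $v$ and local word $\omega$, with
$$Z_{(v,\omega)}=\chi_v\sum_{e\ni v}Z_{(e,\omega_e)}+g_{(v,\omega)};$$
- one *target*, labeled $0$;
- isolated nodes with $Z_i=g_i$, bringing the total to $p$.

The first three groups contain at most $2km^{60}$ nodes.

For $d\ge d_0$, take the largest allowed $k\le d/(2\cdot128^{60})$, and then the largest power of two $m$ with $2km^{60}\le p$. Then $k\asymp d$, $51k\le d$, $m\ge128$ and $ep/k\le m^{70}$. Thus $\log|\mathcal C|\ge(k/7)\log(ep/k)$. This is at least $2\log p$, because $k\ge200$ and $p\ge200^2$. Consequently, for an absolute $c_1>0$,
$$\log(|\mathcal C|/p)\ge\tfrac12\log|\mathcal C|\ge c_1d\log(ep/d). \tag{7}$$

For $z\in\mathcal C$, let $S_z$ be the set of the $k$ word nodes $(v,z_v)$. Distinct codewords give distinct sets. The base terms cancel across each edge, so
$$T_z:=\sum_{i\in S_z}Z_i=\sum_{i\in S_z}g_i .$$

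**Lemma D.** Let $U\neq S_z$ be a set of at most $k$ non-target nodes. Every linear combination $Y$ of $(Z_i)_{i\in U}$ satisfies $\mathbb E(Y-T_z)^2\ge k/16$.

*Proof.* Let $\alpha_v$ be the coefficient of $Z_{(v,z_v)}$ in $Y$, and let $A_0=\{v:(v,z_v)\notin U\}$. Then $A_0\ne\emptyset$, $\alpha_v=0$ on $A_0$, and $|U\setminus S_z|\le|A_0|$.

Mark an edge $e$ if $U\setminus S_z$ contains the base node $(e,z_e)$ or one of its children. Each member of $U\setminus S_z$ marks at most $59$ edges.

For an unmarked edge $e=vv'$, the coefficient of $g_{(e,z_e)}$ in $Y-T_z$ is $\pm k(\alpha_v-\alpha_{v'})$. The coefficient of $g_{(v,z_v)}$ is $\alpha_v-1$. Hence
$$\mathbb E(Y-T_z)^2\ge k^2\sum_{vv'\text{ unmarked}}(\alpha_v-\alpha_{v'})^2+\sum_v(1-\alpha_v)^2 .$$

Suppose that the left side is below $k/16$. Let $A\supset A_0$ be the set of vertices reachable from $A_0$ along unmarked edges. Cauchy–Schwarz along a path of at most $k$ edges gives $|\alpha_v|\le1/4$ on $A$.

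All boundary edges of $A$ are marked, so $|\partial A|\le59|A_0|\le59|A|$. By (6), $|A|\ge k/4$. The last sum is then at least $9k/64>k/16$, a contradiction. ∎

### D.2 Proof of (i)

Let $\mu$ be the law of $(R+N)/\sqrt2$, where $R$ is a uniform sign and $N$ is an independent standard Gaussian. It is standardized, sub-Gaussian and non-Gaussian, with $q$-th moment at most $K_q$. Denote its index by $\nu_*>0$. By data processing, the divergence of its shift by $x$ from $\mu$ is at most $x^2$.

Give every $g_i$ the law $\mu$. Take $\tau_0\le\nu_*/22$ and set $\gamma=5\tau/\nu_*\le5/22$. It suffices to construct models with $\beta_j\ge\gamma/5$ for all $j$.

**Confidence level and bounded indegree.** Let $P_0$ be the model $X=g$. For $l=2,\dots,p$, let $P_l$ add the single edge $l\to1$ with weight $\gamma$. Proposition 1(ii) places all these models in the class, and $\mathrm{KL}(P_l\|P_0)\le\gamma^2$.

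Bretagnolle–Huber gives $n\gamma^2\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. Together with Fano's inequality, this also gives $n\gamma^2\gtrsim\log(ep)$. These bounds prove (i) for $d<d_0$.

**Growing indegree.** For $d\ge d_0$ and $z\in\mathcal C$, put $b=\gamma/\sqrt k$ and define $P_z$ by
$$X_i=Z_i\quad(i\ne0),\qquad X_0=b\sum_{i\in S_z}X_i+g_0=bT_z+g_0 .$$
These models have indegree $k\le d$ and a common causal ordering. We check $\beta_j$ for each kind of node.

*Target.* A set omitting $0$ leaves $g_0$ entirely unexplained. For any other competing set, Lemma D gives
$$\mathbb E(g_0-\alpha_0X_0-Y)^2\ge(1-\alpha_0)^2+\alpha_0^2\gamma^2/16\ge\frac{\gamma^2}{16+\gamma^2},$$
where $Y$ is any combination of its non-target variables. Thus $\beta_0\ge\gamma/5$.

*Base and isolated nodes.* Their families are singletons. Their correlation with any other variable is at most $1/10$ in magnitude, so $\beta_j\ge0.99$.

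*Word node $i$.* Let $Y=\sum_{l\in U}\alpha_lX_l$ with $|U|\le101$ and $U\ne F_i$. Set $\alpha_l=0$ outside $U$ and $\rho^2=\mathbb E(Y-g_i)^2$. The coefficient of $g_0$ gives $|\alpha_0|\le\rho$.

For word nodes $l$, put $x_l=\alpha_l-\mathbf 1\{l=i\}$. The coefficient of $g_l$ in $Y-g_i$ is $x_l+\alpha_0b\mathbf 1\{l\in S_z\}$. Therefore $(\sum_lx_l^2)^{1/2}\le\rho+\gamma\rho\le2\rho$. If $i\notin U$, this gives $\rho\ge1/2$.

If $i\in U$, then $x$ has at most $101$ nonzero entries, and some base parent $h$ of $i$ is absent from $U$. The coefficient of $g_h$ in $Y-g_i$ has magnitude at least $k(1-\sum_l|x_l|)$. Hence $1\le\rho/k+2\sqrt{101}\rho\le22\rho$. In both cases $\beta_i\ge1/22\ge\gamma/5$.

Thus every $P_z$ belongs to $\mathcal M(p,d,\tau)$. Its divergence from the model with $X_0=g_0$ is at most $\mathbb E(bT_z)^2=\gamma^2$. Fano's inequality and (7) give $n\gamma^2\gtrsim d\log(ep/d)$. Combining this with the bound involving $\delta$ proves (i). ∎

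### D.3 Proof of (ii)

Put $\gamma=5\beta\le1/4$ and $b=\gamma/\sqrt k$. Let $\Gamma$ be the law under which all $g_i$ are standard Gaussian. Define $X_0=g_0$, $X_i=Z_i+bg_0$ for word nodes, and $X_i=Z_i$ for the other nodes. This linear map does not depend on $z$.

**One Gaussian law with many sparse DAGs.** Fix $z\in\mathcal C$. Order the nodes as follows: base and isolated nodes, then $S_z$, then $0$, then the remaining word nodes. Regressing each variable on its predecessors gives an SEM with independent errors under $\Gamma$.

A node in $S_z$ has parents only among $S_z$ and the $50k$ base nodes $(e,z_e)$. Each remaining word node has $101$ parents. For the target, consider
$$\zeta_z=\frac{g_0-bT_z}{\sqrt{1+\gamma^2}}=\frac{(1+\gamma^2)X_0-b\sum_{i\in S_z}X_i}{\sqrt{1+\gamma^2}} .$$
This variable is uncorrelated with all predecessors of $0$, so it is the standardized error of $0$. Thus $F_0=S_z\cup\{0\}$, and the indegree is at most $51k\le d$.

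**The value of $\beta_0$.** Let $|U|\le k+1$ and $U\ne F_0$. A combination of the variables in $U$ has the form $\alpha g_0+Y$, with $Y=\sum_{i\in U\setminus\{0\}}\alpha_iZ_i$. Its squared $L^2$ distance from $g_0-bT_z$ is
$$(1-\alpha)^2+\mathbb E(Y+bT_z)^2 .$$
If $0\in U$, this is at least $\gamma^2/16$ by Lemma D.

If $0\notin U$, then $\alpha=b\sum\alpha_i$, summed over word nodes. A distance of at most $1/2$ would force $(\sum\alpha_i^2)^{1/2}\le1/2+\gamma\le3/4$, with the same range of summation. This would give $|\alpha|\le\frac34b\sqrt{k+1}\le1/4$, contradicting $|1-\alpha|\le1/2$.

Consequently $\beta_0\ge\gamma/(4\sqrt{1+\gamma^2})\ge\beta$.

**Making one error non-Gaussian.** Let $h(x)=\sin x-\frac12e^{3/2}\sin2x$. This function is odd, with $|h|\le4$ and $|h'|\le6$. For standard Gaussian $N$,
$$\mathbb E[Nh(N)]=0,\qquad\mathbb E[N^3h(N)]=3e^{-1/2}.$$

For $0<\theta\le1/8$, let $P_z$ have density $1+\theta h(\zeta_z)$ with respect to $\Gamma$. This changes the law of one error and preserves independence, means and variances. Hence the graph and $\beta_0$ are unchanged, and (M) holds.

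For this error, the signed measure (1) equals $\theta m_1+\theta^2m_2$ for fixed finite signed measures $m_1,m_2$. Its first moment equals the third moment of the error, which is $3e^{-1/2}\theta$. Thus $m_1\ne0$, and $\nu_0\ge c_2\theta$ for all sufficiently small $\theta$, with an absolute $c_2>0$. Decreasing $\tau_0$ if necessary, we may take $\theta=\nu/c_2$.

**Divergence.** Let $P_0$ have density $1+\theta h(g_0)\ge1/2$ with respect to $\Gamma$. Then
$$\mathrm{KL}(P_z\|P_0)\le\chi^2(P_z\|P_0)\le72\theta^2\,\mathbb E_\Gamma(\zeta_z-g_0)^2\le72\theta^2\gamma^2 .$$

A list of $p$ sets contains $S_z\cup\{0\}$ for at most $p$ values of $z$. By Fano's inequality and (7), its average success probability is at most $1/2$ when $n\le c\,d\log(ep/d)/(\beta\nu)^2$ and $c$ is small enough. ∎
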